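# Easy Until the Spark: A Sharp Complexity Threshold for Spikes and Sines in Most Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Tropp posed the exact sparse representation problem for a fixed dictionary and a fixed number of terms. This article asks at what number of terms the problem becomes intractable. For the Dirac–Fourier dictionary in most dimensions, the answer is the spark, which is twice the classical uniqueness bound. For each small $\varepsilon>0$, there is a set of dimensions of lower density at least $1-\varepsilon$ on which two statements hold. A deterministic polynomial-time algorithm lists all representations with at most $(1-\varepsilon)\operatorname{spark}$ terms, and finding the sparsest representation is NP-hard at $(1+\varepsilon)\operatorname{spark}$ terms.

In every prime dimension $d$, the algorithm reaches $(1-\varepsilon)d$ terms, whereas earlier worst-case guarantees stop at $\sqrt{2d}$. Signals are given exactly in a cyclotomic field, and the exponent of the running time depends on $\varepsilon$. For nonsparse signals, the method comes within a factor $2^{O(d^4)}$ of the optimal error.

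**Index Terms.** Computational complexity, Dirac–Fourier dictionary, list decoding, spark, sparse approximation.

## I. Introduction

Sparse approximation is NP-hard when the dictionary is part of the input [2]. Applications, however, use one dictionary many times. Tropp [1] therefore attached a separate problem to each dictionary $\mathcal D$ and each sparsity level $m$. In $(\mathcal D,m)$-EXACT-SPARSE, the input is a signal that has a representation with at most $m$ atoms, and the task is to find a sparsest one. This formulation invites a question.

> For a given dictionary, at what value of $m$ does the problem turn from tractable to intractable?

We study the example that opens [1], the dictionary $\mathcal D_d$ of $d$ impulses (spikes) and $d$ complex exponentials (sines). Two answers suggest themselves. The first is the reciprocal $\sqrt d$ of the coherence, since Orthogonal Matching Pursuit and Basis Pursuit succeed for $m<(\sqrt2-\frac12)\sqrt d$ [1], [4]. The second is half the *spark*, where the spark is the least size of a dependent set of atoms. At that point, representations cease to be unique [6].

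Unless P = NP, both answers are wrong in most dimensions. Write
$$d=d_1d_2,\qquad d_1=\text{the largest divisor of $d$ not exceeding }\sqrt d .$$
Then $\operatorname{spark}(\mathcal D_d)=d_1+d_2$ (Section II-B). We call $d\ge2$ *$(\delta,\Gamma)$-regular* if

- **(R1)** $d_2\ge d^{\delta}d_1$;
- **(R2)** no prime factor of $d_2$ divides $d$ twice;
- **(R3)** every divisor of $d$ in $(d_1,\Gamma d_2]$ is a multiple of $d_2$.

Every $d$ with a prime factor $p\ge d^{(1+\delta)/2}$ is regular, because then $d_2=p$. For any $\Gamma$, the irregular dimensions have upper density $O(\delta^{0.086})$, with an absolute constant (Proposition 2.4).

In the next three theorems, fix $\varepsilon\in(0,\frac12)$ and $\delta\in(0,\frac14]$. Signals have entries in the field $\mathbb K$ of $4d$-th roots of unity.

**Theorem A.** There are a constant $\Gamma$ and a deterministic polynomial-time algorithm with the following property. Given a signal in a $(\delta,\Gamma)$-regular dimension $d$, the algorithm lists all its representations with at most $(1-\varepsilon)\operatorname{spark}(\mathcal D_d)$ atoms.

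No assumption is made on the positions of the atoms or the sizes of the coefficients. The second result shows that the constant in front of the spark cannot be improved.

**Theorem B.** Let $d$ be any composite number that satisfies (R1), and let $m\ge\lfloor(1+\varepsilon)\operatorname{spark}(\mathcal D_d)\rfloor$. Then SUBSET SUM with at most $\varepsilon d^\delta$ summands reduces to $(\mathcal D_d,m)$-EXACT-SPARSE, in time polynomial in $d$ and the length of the instance.

Thus the problem is NP-hard along every efficiently listable, increasing sequence of such dimensions in which each term is at most a fixed power of its predecessor. For example, as $p$ runs over the primes, the threshold is asymptotic to $d/2$ for $d=2p$ and to $d/3$ for $d=3p$. For $d=p$, the problem is tractable up to $(1-\varepsilon)d$ terms, although every signal has a representation with $d$ terms.

The last result concerns $(\mathcal D_d,m)$-SPARSE, which requests a best $m$-term approximant $a_{\rm opt}$ of an arbitrary signal.

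**Theorem C.** In the dimensions of Theorem A, let $m\le(1-\varepsilon)\operatorname{spark}(\mathcal D_d)$. For every $s\in\mathbb K^d$, one can compute in polynomial time an approximant $a$ with at most $m$ terms such that
$$\|s-a\|_2\le 2^{O(d^4)}\,\|s-a_{\rm opt}\|_2 .$$

These are results about complexity, and the algorithms are not practical. The exponents depend on $\varepsilon$ and $\delta$ and are very large. We do not locate the threshold in irregular dimensions, such as large powers of two, and we claim no hardness in prime dimensions.

## II. Background

### A. Definitions and Model

For $n\mid d$, let $\omega_n=\exp(2\pi\sqrt{-1}/n)$ and $F_n=(\omega_n^{t\xi})_{0\le t,\xi<n}$. Scaling an atom changes no support, so we leave the sines unnormalized. A *representation* of $s\in\mathbb C^n$ is a pair $(x,y)$ with
$$s=x+F_ny .$$
It uses $\|x\|_0$ spikes and $\|y\|_0$ sines, where $\|\cdot\|_0$ counts nonzero entries.

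An element of $\mathbb K$ is encoded by its rational coordinates in the power basis, and time means bit operations. The field contains all complex numbers with rational real and imaginary parts. If $s\in\mathbb K^n$, then a representation on independent atoms has coefficients in $\mathbb K$, and it is found from its support by linear algebra.

Our algorithms pass vectors from step to step through linear maps whose matrices, in rational coordinates, have $d^{O(1)}$ bits. Each step adds $d^{O(1)}$ bits to a common denominator and to the numerators. Polynomially many steps therefore keep all numbers of polynomial length.

To *guess* an object means to try all its polynomially many values. Every proposed output is checked, and invalid ones are discarded.

**Lemma 2.1.** The span of any set of atoms in $\mathbb C^d$ is the common kernel of a family of functionals
$$b(v)=\sum_{t,l}b_{tl}\,\omega_d^{\,l}\,v(t),\qquad b_{tl}\in\mathbb Z,\quad \sum_{t,l}|b_{tl}|\le d!\,.$$

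*Proof:* We may assume that the span is a proper subspace. Choose a basis of atoms for it, append $v$ as a column, and expand the maximal minors. ∎

### B. Uncertainty Principles

**Theorem 2.2.** Let $y\in\mathbb C^n$ have $j\ge1$ nonzero entries.

1. (Donoho–Stark [7]) $\|F_ny\|_0\ge n/j$.
2. (Meshulam [9], and Tao [8] for prime $n$) If $e<e'$ are consecutive divisors of $n$ and $e\le j\le e'$, then $\|F_ny\|_0\ge \frac{n}{ee'}(e+e'-j)$.

By part 2, the point $(j,\|F_ny\|_0)$ lies on or above the polygon with vertices $(e,n/e)$, where $e\mid n$. Dirac combs attain these vertices, so $\operatorname{spark}(\mathcal D_d)=d_1+d_2$.

We will also use the case $e=1$. If $P$ is the least prime factor of $n$, then a nonzero combination of $j\le P$ sines has at most $(j-1)n/P$ zeros.

### C. Rows and Columns

Let $n=n_1n_2$. For $0\le i<n_2$ and $0\le j<n_1$, put
$$s_i(t)=s(i+n_2t),\qquad x_i(t)=x(i+n_2t),\qquad y_j(\xi)=y(j+n_1\xi).$$
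We say that $x_i$ holds the spikes of *row* $i$ and $y_j$ holds the sines of *column* $j$. Define $n_2\times n_1$ matrices by
$$Z_{i\cdot}=F_{n_1}^{-1}s_i,\qquad X_{i\cdot}=F_{n_1}^{-1}x_i,\qquad Y_{ij}=\omega_n^{ij}(F_{n_2}y_j)(i).$$
Since $\omega_n^{(i+n_2t)(j+n_1\xi)}=\omega_n^{ij}\omega_{n_1}^{jt}\omega_{n_2}^{i\xi}$, the equation $s=x+F_ny$ is equivalent to $Z=X+Y$.

The matrix $Z$ is known. Estimates $\hat X,\hat Y$ give smaller problems of the original kind:
$$F_{n_1}(Z-\hat Y)_{i\cdot}=x_i+F_{n_1}(Y-\hat Y)_{i\cdot},\tag{1}$$
$$\big(\omega_n^{-ij}(Z-\hat X)_{ij}\big)_i=\big(\omega_n^{-ij}(X-\hat X)_{ij}\big)_i+F_{n_2}y_j .\tag{2}$$
Each wrong column of $\hat Y$ contributes at most one sine to (1). Each wrong row of $\hat X$ contributes at most one spike to (2).

### D. Regular Dimensions

Call a prime *large* if it is at least $d^\delta$, and *small* otherwise.

**Lemma 2.3.** Assume (R1). Every prime factor of $d_2$ is large. Moreover, if $wu\mid d$, where $w\le d_1$ and $u$ is a product of small primes, then $wu\le d_1$.

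*Proof:* No divisor of $d$ lies strictly between $d_1$ and $d_2$. If a prime $q$ divides $d_2$, then $d_1q\mid d$, so $q\ge d_2/d_1\ge d^\delta$. If $q$ is small, $w\le d_1$ and $wq\mid d$, then $wq<d_2$, so $wq\le d_1$. Multiply by the primes of $u$ one at a time. ∎

**Proposition 2.4.** For $\delta\in(0,\frac14]$ and any $\Gamma\ge1$, the dimensions that are not $(\delta,\Gamma)$-regular have upper density at most $C\delta^{0.086}$, where $C$ is absolute.

*Proof:* It suffices to count $d\in(N^{1-\delta},N]$ as $N\to\infty$. Ford [10, Thm. 1] shows that $O(Nu^{0.086})$ integers up to $N$ have a divisor in $(z,z^{1+u}]$, provided that $N>10^5$, $100\le z\le\sqrt N$ and $2z\le z^{1+u}\le z^2$. If (R1) fails, then $d_1\in(N^{1/2-\delta},N^{1/2}]$. This happens for $O(N\delta^{0.086})$ values of $d$.

Large primes exceed $N^{\delta/2}$, so only $o(N)$ values of $d$ are divisible by the square of one. Discard these values. For the rest, (R1) implies (R2).

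Suppose that (R1) holds and that a divisor $w$ violates (R3). By Lemma 2.3, it still does so after its small primes are removed. Then $w/d_2\in(1,\Gamma]$ has the form $p_1^{\pm1}\cdots p_j^{\pm1}$, where the $p_i$ are distinct large prime factors of $d$ and $1\le j\le1/\delta$.

At most $N/(p_1\cdots p_j)$ values of $d$ are divisible by these primes. Fix the signs and $p_2,\dots,p_j$. Then $p_1>N^{\delta/2}$ is confined to an interval whose endpoints have ratio $\Gamma$. By Mertens' theorem, the sum of $1/p_1$ is uniformly $o(1)$, and the sum over each other prime is $O_\delta(1)$. The total count is $o(N)$. ∎

### E. Related Work

Donoho and Huo [3], Elad and Bruckstein [4], and Tropp [1] recover representations over $\mathcal D_d$ with a constant times $\sqrt d$ terms. The closest algorithmic result, and the best worst-case guarantee we know, is due to Dragotti and Lu [5]. They use Prony's method to list all representations with $\|x\|_0\|y\|_0<d/2$, hence all with fewer than $\sqrt{2d}$ terms. In a regular dimension, the spark exceeds $d^{(1+\delta)/2}$.

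Higher sparsity is known to be tractable for random supports [11]. Abo Khamis, Gilbert, Ngo and Rudra [12] study the number of sparse representations beyond uniqueness. In coding theory, hardness for a fixed code goes back to Bruck and Naor [13].

The proofs borrow several ideas.

- Reduction modulo $\omega_p-1$ is the classical route to Chebotarëv's theorem on Fourier minors [8], [14]. Digit-by-digit decoding is standard for codes over rings [15].
- Gopalan, Guruswami and Raghavendra [16] control lists for interleaved codes by erasures, and for product codes by a little guessed information. We adapt both devices.
- Theorem 3.1 is not ours. Its method is due to Brakensiek, Chen, Putterman, Zhang and Zheng [17]; see also Jeronimo [18]. Its last step is Kopparty's [19]. The preprints [17], [18] are cited from memory, so the Appendix proves the statement in full.
- Rounding that preserves linear relations, used in Section V, comes from Frank and Tardos [21].

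## III. Recovering Signals Below the Spark

### A. Prime Dimensions

Let $\mathrm{RS}_k\subset\mathbb F_p^p$ be the Reed–Solomon code formed by the value tables of polynomials of degree less than $k$.

**Theorem 3.1 (List Decoding).** Fix $\theta\in(0,1)$. Given a prime $p$, an integer $k\ge0$ and $r\in\mathbb F_p^p$, one can list in time $p^{O_\theta(1)}$ all members of $\mathrm{RS}_k$ that agree with $r$ in at least $k+\theta p$ places.

We will turn one sparse representation problem into a long sequence of decoding problems. Only boundedly many of them will need a list.

**Theorem 3.2 (Prime Recovery).** Fix $\varepsilon\in(0,1)$. Given a prime $p\mid d$ and $s\in\mathbb K^p$, one can list in polynomial time all representations of $s$ with at most $(1-\varepsilon)p$ atoms.

*Proof:* For $p<6/\varepsilon$, try every support. Otherwise, let $g=\lfloor\varepsilon p/2\rfloor\ge\varepsilon p/3$. Fix a target representation with spike set $T$ and sine set $\Omega$. Its atoms are independent, since the spark is $p+1$. Guess $k=|\Omega|+g$. Then
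$$|\Omega|+g\le k,\qquad |T|+g\le p-k.\tag{3}$$

*A factorization.* Put $\zeta=\omega_p$ and $\lambda=\zeta-1$. Let $v$ be the $\lambda$-adic valuation on $\mathbb Q(\zeta)$, and let $R=\{z:v(z)\ge0\}$. Then $R/\lambda R=\mathbb F_p$.

For $0\le t,j<p$, let $L_{tj}=\binom tj_\zeta$ be the Gaussian binomial coefficient. The matrix $L$ is lower unitriangular over $\mathbb Z[\zeta]$, and $L_{tj}\equiv\binom tj\pmod\lambda$. Substituting $z=\zeta^\xi$ in Newton's expansion $z^t=\sum_jL_{tj}\prod_{i<j}(z-\zeta^i)$ gives
$$F_p=LDL^{\mathsf T},\qquad D=\operatorname{diag}(D_j),\quad D_j=\prod_{i<j}(\zeta^j-\zeta^i),\quad v(D_j)=j .$$
Hence
$$h:=L^{-1}s=L^{-1}x+DL^{\mathsf T}y.\tag{4}$$

*Normalization.* Expand $s,x,y$ in a basis of $\mathbb K$ over $\mathbb Q(\zeta)$. Each component of $(x,y)$ represents the corresponding component of $s$, and the supports of the components have union $(T,\Omega)$. We process the components in turn, keeping the notation $s,x,y$.

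Clear the denominators of $s$. By Cramer's rule, each nonzero coefficient is a quotient of algebraic integers whose norms have polynomially many bits. Since $\lambda$ has norm $\pm p$, these coefficients have valuations in $[-V,V]$, for a computable and polynomially bounded $V$. Multiply $s$ by $\lambda^{V+k}$. Then
$$x\in\lambda^kR^p,\qquad y\in R^p.\tag{5}$$

*Digits.* For $j<k$, equations (4) and (5) give $h_j/D_j\equiv(L^{\mathsf T}y)_j\pmod\lambda$. We thus know the inner products of the *digit* $\bar y=y\bmod\lambda$ with all polynomials of degree less than $k$. Equivalently, we know $\bar y$ modulo the dual code $\mathrm{RS}_{p-k}$.

Suppose that we identify $\bar y$. Lift its entries to $\{0,\dots,p-1\}$, subtract the lift from $y$, and update $s$ and $h$. Now $y\in\lambda R^p$. For $j\ge k$, equation (4) gives
$$\lambda^{-k}h_j\equiv(L^{-1}\lambda^{-k}x)_j\pmod\lambda .$$
So we know the digit $\bar x=\lambda^{-k}x\bmod\lambda$ modulo the span of the first $k$ columns of $L\bmod\lambda$. That span is $\mathrm{RS}_k$.

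Suppose that we identify $\bar x$ too. Subtract $\lambda^k$ times its lift from $x$, update $s$, and divide everything by $\lambda$. This restores (5) without enlarging the supports. After $2V+k+1$ rounds, every nonzero coefficient has produced a nonzero entry in some digit. Thus polynomially many digits reveal $(T,\Omega)$.

*Identifying the digits.* Each digit $e$ is supported in a set $S\in\{T,\Omega\}$. By (3), it is known modulo $\mathrm{RS}_{p-\rho}$ for some $\rho\ge|S|+g$. Let $E\subset S$ be the union of the supports of the earlier digits on the same side, including those from earlier components. Let $\nu$ count the nonzero entries of $e$ outside $E$.

If $\nu\le g$, then $2\nu+|E|\le|S|+g\le\rho$. The code has distance $\rho+1$, so ordinary Reed–Solomon decoding with the positions $E$ erased finds $e$.

If $\nu>g$, call the digit *loud*. Take any $r$ in its known coset. The codeword $r-e$ agrees with $r$ in at least $p-\rho+g$ places. Theorem 3.1 with $\theta=\varepsilon/3$ therefore gives a polynomial list that contains $e$.

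Each loud digit reveals more than $g$ new atoms, so there are at most $3/\varepsilon$ loud digits in all. Guess their positions in the sequence and their positions in the lists. There are polynomially many such guesses, and the right one yields $(T,\Omega)$. ∎

### B. Few Sines and Many Spikes

When the number of sines is small compared with every prime factor, the algorithm extends to products of primes.

**Lemma 3.3.** Fix $\varepsilon\in(0,1)$ and $\ell\ge1$, and let $\gamma>0$ be small enough in terms of $\varepsilon$ and $\ell$. Let $n\mid d$ be a product of at most $\ell$ distinct primes, each at least $P$. Call a vector in $\mathbb K^n$ *simple* if it is a combination of at most $\gamma P$ sines.

1. Two distinct simple vectors agree in at most $2\gamma n$ places.
2. For each $r\in\mathbb K^n$, at most $2/\varepsilon$ simple vectors agree with $r$ in $\varepsilon n$ places or more.
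3. These vectors can be listed in polynomial time.

*Proof:* Part 1 follows from the count of zeros in Section II-B. For part 2, suppose that there are $q=\lceil2/\varepsilon\rceil$ such vectors. Their agreement sets cover at least $q\varepsilon n-q^2\gamma n$ places. This exceeds $n$ when $\gamma<\varepsilon^2/9$.

We prove part 3 by induction on the number of primes. Fix a target $f$. If $n$ is prime, then $r=(r-f)+f$ is a representation with at most $(1-\varepsilon/2)n$ atoms, and Theorem 3.2 applies.

Otherwise, write $\mathbb Z_n=\mathbb Z_p\times\mathbb Z_{n'}$, with coordinates $(z,w)$. The *lines* $f(\cdot,w)$ and the *slices* $f(z,\cdot)$ are simple. Call a line or slice *good* if it agrees with $r$ on a fraction at least $\varepsilon/2$ of its points. A fraction at least $\varepsilon/2$ of the lines are good, and likewise for the slices.

For each $w$, compute the list $\mathcal L_w$ of simple vectors that agree with $r(\cdot,w)$ on a fraction at least $\varepsilon/2$. It has at most $4/\varepsilon$ members. Say that $w$ is *confused at* $z$ if some member other than $f(\cdot,w)$ takes the value $f(z,w)$ at $z$.

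Each $w$ is confused at a fraction at most $8\gamma/\varepsilon$ of the points $z$. By averaging, there is a good slice $z^*$ at which the fraction of confused $w$ is at most $16\gamma/\varepsilon^2\le\varepsilon/8$. Guess $z^*$, and guess $f(z^*,\cdot)$ from the list supplied by induction.

Let $G$ be the set of $w$ for which some $g_w\in\mathcal L_w$ satisfies $g_w(z^*)=f(z^*,w)$, and choose one such $g_w$. Then $g_w=f(\cdot,w)$ for at least $3\varepsilon n'/8$ points of $G$, and this equality fails for at most $\varepsilon n'/8$.

For each $z$, the slice $f(z,\cdot)$ therefore agrees with $w\mapsto g_w(z)$ on at least $3\varepsilon n'/8$ points of $G$. Any simple vector with this property agrees with the slice in at least $\varepsilon n'/4>2\gamma n'$ places, so it equals the slice. Extend $w\mapsto g_w(z)$ by zero, apply the induction hypothesis with $3\varepsilon/8$, and select the vector with this property. This recovers every slice. ∎

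### C. Alternating Between Rows and Columns

Let $\mathcal K\subset[1,n]$ be a finite union of closed intervals (possibly points) that contains $1$ and $n$. Let $0<c\le\frac12$. A pair $(A,B)$ of nonnegative integers is *blocked* if
$$A\ge c\kappa\quad\text{and}\quad B\ge cn/\kappa\qquad\text{for some }\kappa\in\mathcal K .$$

A *separator of type $(\mathcal K,c)$* is a polynomial-time procedure that takes a signal in $\mathbb K^n$ and an unblocked pair $(A,B)$. Whenever the signal has a representation with at most $A$ spikes and $B$ sines, the procedure returns that representation. Nothing is promised on other signals. A separator remains one when $c$ is decreased.

**Lemma 3.4 (Alternation).** Let $n=n_1n_2$, and suppose that dimensions $n_1,n_2$ have separators of types $(\mathcal K_1,c_1)$ and $(\mathcal K_2,c_2)$. Let $s$ have a representation with at most $A$ spikes and $B$ sines. Suppose that we are given an estimate of its matrix $X$ with at most $\alpha_0\le n_2$ wrong rows.

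Then a polynomial-time procedure either finds the representation or *stalls*. When it stalls, it returns $\hat X$ with at most $\alpha\le\alpha_0$ wrong rows and $\hat Y$ with at most $\beta$ wrong columns, where
$$c_2\kappa_2\le\alpha\le\frac{A}{c_1\kappa_1},\qquad \frac{c_1n_1}{\kappa_1}\le\beta\le\frac{B\kappa_2}{c_2n_2}\tag{6}$$
for some $\kappa_1\in\mathcal K_1$ and $\kappa_2\in\mathcal K_2$.

*Proof:* Let the integer $\alpha$ be the current bound on the number of wrong rows. If $\alpha=0$, we know $x$ and hence $y$.

Otherwise, let $\tau\ge1$ be the least integer for which $(\alpha,\tau)$ is blocked in dimension $n_2$. Run the separator on each problem (2) with the pair $(\alpha,\tau-1)$. It is correct on every column with fewer than $\tau$ sines. The resulting $\hat Y$ has at most $\beta=\lfloor B/\tau\rfloor$ wrong columns. If $\beta=0$, we are done.

Otherwise, let $\sigma\ge1$ be the least integer for which $(\sigma,\beta)$ is blocked in dimension $n_1$. If $\lfloor A/\sigma\rfloor<\alpha$, run the separator on each problem (1) with the pair $(\sigma-1,\beta)$. The new $\hat X$ has at most $\lfloor A/\sigma\rfloor$ wrong rows, and we repeat with this smaller bound.

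If $\lfloor A/\sigma\rfloor\ge\alpha$, stall. The two blocked pairs give
$$\sigma\ge c_1\kappa_1,\quad \beta\ge c_1n_1/\kappa_1,\quad \alpha\ge c_2\kappa_2,\quad \tau\ge c_2n_2/\kappa_2 .$$
Together with $\alpha\le A/\sigma$ and $\beta\le B/\tau$, these inequalities yield (6). ∎

**Corollary 3.5.** Fix $\ell$. Let $n=uv$ divide $d$, where $v$ has at most $\ell$ prime factors, counted with multiplicity. Then dimension $n$ has a separator with
$$\mathcal K=\{w\kappa:\ w\mid v,\ \kappa\in[1,u]\},\qquad c=4^{-\ell-1}.$$

*Proof:* Pairs with $A=0$ or $B=0$ are trivial, so assume that both are positive.

Dimension $u$ has a separator of type $([1,u],\frac12)$. Indeed, an unblocked pair satisfies $4AB<u$, so the representation is unique by Theorem 2.2. Some $2B$ cyclically consecutive samples contain no spike, and Prony's method recovers the sines from them [5].

A prime dimension $p$ has a separator of type $(\{1,p\},\frac14)$. Here an unblocked pair satisfies $A,B<p/4$. The representation is unique because the spark is $p+1$, and Theorem 3.2 finds it.

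Finally, two separators combine into one of type $(\mathcal K_1\mathcal K_2,c_1c_2)$. Apply Lemma 3.4 with $\hat X=0$ and $\alpha_0=n_2$. A stall would give $A\ge c_1c_2\kappa_1\kappa_2$ and $B\ge c_1c_2n/(\kappa_1\kappa_2)$, so the pair would be blocked. Adjoin the primes of $v$ one at a time. The recursion has bounded depth, so the time is polynomial. ∎

### D. Proof of Theorem A

In a regular dimension, alternation can stall for two reasons. They correspond to the Dirac combs with $d_2$ spikes and to those with $d_2$ sines. We use Lemma 3.3 once to start beyond the first obstacle and once to overcome the second.

*Proof:* Bounded dimensions are handled by trying every support. By (R1), the spark is at most $(1+d^{-\delta})d_2$. After halving $\varepsilon$, it therefore suffices to find each representation $(x,y)$ with at most $m=\lfloor(1-\varepsilon)d_2\rfloor$ atoms. Fix one, and use the rows and columns of $d=d_1d_2$.

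Set $\ell=\lfloor1/\delta\rfloor$ and $c=4^{-\ell-1}$. Choose $\gamma\le c\varepsilon^2/64$ small enough for Lemma 3.3, and put
$$\Gamma=c^{-3}\gamma^{-1}.$$
By (R2) and Lemma 2.3, $d_2$ is coprime to $d_1$ and is a product of at most $\ell$ distinct primes. Let $P$ be the least of them.

Suppose first that $d_1P<\Gamma d_2$. Then (R3) gives $d_2\mid d_1P$, so $d_2=P$ and $d_1<\Gamma$. Each problem (2) with $\hat X=0$ involves at most $m$ atoms. Apply Theorem 3.2 to these boundedly many problems, and guess each $y_j$ from its list.

From now on, assume that
$$d_2/d_1\le P/\Gamma.\tag{7}$$

*Step 1: most columns.* At least $\varepsilon d_2$ rows contain no spike. Call them *clean*. For each $j$, apply Lemma 3.3 to the vector $(\omega_d^{-ij}Z_{ij})_i$, which equals $F_{d_2}y_j$ on the clean rows. The list contains $F_{d_2}y_j$ unless $\|y_j\|_0>\gamma P$. By (7), the number of such exceptional columns is at most
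$$\frac{d_2}{\gamma P}\le c^3d_1\le \frac{cd_1}{16}.$$

Guess a clean row $i^*$. From each list, select a vector that matches the data in row $i^*$, or select zero if there is none.

In a nonexceptional column, the wrong members of the list match the truth in at most $(2/\varepsilon)\,2\gamma d_2$ rows altogether. These form a fraction at most $4\gamma/\varepsilon^2\le c/16$ of the clean rows. By averaging, some choice of $i^*$ gives an estimate $\hat Y$ with at most $cd_1/8$ wrong columns.

*Step 2: most rows.* Apply the Prony separator from the proof of Corollary 3.5 to each problem (1), with the pair $(1/c,\lfloor cd_1/8\rfloor)$. Four times the product of these numbers is less than $d_1$. Thus every row with at most $1/c$ spikes is recovered. We obtain $\hat X$ with at most $\alpha_0=\lfloor cm\rfloor<cd_2$ wrong rows.

*Step 3: alternation.* Write $d_1=uv$, where $u$ collects the small primes and $v$ the large ones. Corollary 3.5 supplies separators with constant $c$ for $d_1=u\cdot v$ and for $d_2=1\cdot d_2$. Run Lemma 3.4 with $A=B=m$. If it does not stall, we are done.

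Otherwise, (6) holds with $\kappa_1=w_1\kappa$ and $\kappa_2=w_2$, where $w_1\mid v$, $w_2\mid d_2$ and $\kappa\in[1,u]$. Put
$$w=w_1w_2,\qquad w'=(v/w_1)(d_2/w_2).$$
By (6), both $\kappa_1\kappa_2=w\kappa$ and $d/(\kappa_1\kappa_2)=w'u/\kappa$ are at most $d_2/c^2$. Hence $w,w'\le\Gamma d_2$.

One of $w,w'$ exceeds $d_1$. Otherwise, Lemma 2.3 would give $d=(wu)w'\le d_1^2<d$. By (R3), one of them is a multiple of $d_2$. Since $v$ is coprime to $d_2$, it follows that $w_2=d_2$ or $w_2=1$.

The first case is impossible, because $cw_2\le\alpha\le\alpha_0<cd_2$. In the second case, (6) gives $\beta\le1/c$, and then $\kappa_1\ge c^2d_1$. Using (6) once more, together with (7), we get
$$\alpha\le\frac{d_2}{c^3d_1}\le\gamma P .$$

*Step 4: the remaining columns.* Guess the set of at most $1/c$ wrong columns of $\hat Y$. For each such column $j$, problem (2) supplies the vector $e+F_{d_2}y_j$, where $\|e\|_0\le\gamma P$.

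Its inverse transform is $F_{d_2}^{-1}e+y_j$. This agrees with the simple vector $F_{d_2}^{-1}e$ wherever $y_j$ vanishes, hence in at least $\varepsilon d_2$ places. Lemma 3.3 leaves at most $2/\varepsilon$ candidates for $y_j$. Guess the right ones. We now know $y$, and $x=s-F_dy$. ∎

## IV. Hardness Above the Spark

The reduction uses $r$ Dirac combs that share one column. That column costs about $d_2$ sines, but it is paid for only once. Each binary choice then costs fewer than $d_1$ spikes.

**Theorem 4.1.** Let $d_1\ge2$ and $d_2>2r^2$, and put $m_0=d_2+r(d_1-1)$. Given positive integers $w_0,\dots,w_{r-1}$ and $W$, one can construct in polynomial time a signal $s\in\mathbb Z[\omega_d]^d$ that has a representation with at most $m_0$ atoms. It has one with fewer than $m_0$ atoms if and only if some subset of the $w_i$ sums to $W$.

*Proof:* By Section II-C, the representations of zero correspond to the matrices $C\in\mathbb C^{d_2\times d_1}$, through $X=C$ and $Y=-C$. If $C$ is supported in column $0$, then
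$$x_i(t)=C_{i0}\ \text{ for all }t,\qquad y_0(0)=-\frac1{d_2}\sum_iC_{i0}.\tag{8}$$

The *test atoms* are those with coefficients $x_i(0)$ and $x_i(1)$ for $i<r$, together with the one with coefficient $y_0(0)$. Let $\Pi$ consist of the other spikes in the rows $i<r$ and the other sines in column $0$. Then $|\Pi|+r+1=m_0$.

The set $\Pi$ is independent. Indeed, a representation of zero on $\Pi$ has $C$ supported in column $0$, and it has $x_i(0)=0$ for every $i$. By (8), $C=0$.

Let $s_0$ be the integer signal whose only nonzero coefficients are $x_i(1)=-d_2w_i$ for $i<r$ and $y_0(0)=W$.

*Claim.* The signal $s_0$ has a representation with at most $r$ atoms outside $\Pi$ if and only if some subset sums to $W$.

Every representation of $s_0$ arises from the given one by adding the representation of zero attached to some $C$. Suppose that at most $r$ atoms outside $\Pi$ are used. Each nonzero row $i\ge r$ of $C$ contributes one, so $C$ has at most $2r$ nonzero rows. By Theorem 2.2, a nonzero column $j\ne0$ would contribute at least $d_2/(2r)>r$ sines. Hence $C$ is supported in column $0$.

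By (8), the test coefficients are
$$C_{i0},\qquad C_{i0}-d_2w_i,\qquad W-\frac1{d_2}\sum_iC_{i0}.$$
Each row $i<r$ uses at least one test atom, and this exhausts the allowance. Therefore $C_{i0}\in\{0,d_2w_i\}$ for $i<r$, all other rows of $C$ vanish, and the last coefficient is zero. This exhibits the subset. Conversely, a subset with sum $W$ defines such a matrix $C$. The claim follows.

It remains to make every representation pay for $\Pi$. List its atoms as $\varphi_1,\dots,\varphi_{|\Pi|}$, and put
$$H=d!\Big(W+d\sum_iw_i\Big),\qquad N=H^{d+1}+2,\qquad s=s_0+\sum_{q=1}^{|\Pi|}N^q\varphi_q .$$
This signal has polynomial length and a representation with at most $m_0$ atoms. If the subset exists, it has one with at most $|\Pi|+r=m_0-1$ atoms.

Conversely, let $s$ lie in the span of a set $S$ of at most $|\Pi|+r$ atoms. For each functional $b$ that Lemma 2.1 attaches to $S$,
$$b(s_0)+\sum_qN^qb(\varphi_q)=0 .$$
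The coefficients of this polynomial in $N$ are algebraic integers of degree at most $d$, and all their conjugates have modulus at most $H$. A nonzero coefficient therefore has modulus at least $H^{-d}$. By Cauchy's bound, a nonzero polynomial of this kind has no root of modulus greater than $1+H^{d+1}$.

All the coefficients must therefore vanish. So the span of $S$ contains $s_0$ and $\Pi$. Extend $\Pi$ to a basis of this span with at most $r$ atoms of $S$, and apply the claim. ∎

*Proof of Theorem B:* If $r\le\varepsilon d^\delta$, then $2r^2<\sqrt d\le d_2$, and (R1) gives $m_0\le(1+\varepsilon)d_2$. Thus $m_0\le m$, and the signal of Theorem 4.1 is a valid input to $(\mathcal D_d,m)$-EXACT-SPARSE. The size of its sparsest representation decides the instance. ∎

## V. Approximating General Signals

Theorem A uses exact arithmetic. Nevertheless, a nearly sparse signal can be rounded to an exactly sparse one before any of its atoms are known.

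We use simultaneous Diophantine approximation [20, Prop. 1.39]. Given rationals $z_1,\dots,z_n$ and $\eta\in(0,1)$, one can find in polynomial time integers $q,n_i$ with $|qz_i-n_i|\le\eta$ and $1\le q\le2^{n(n+1)/4}\eta^{-n}$.

*Proof of Theorem C:* We may assume that $d\ge3$. Write $\omega=\omega_d$ and $\sigma=\|s-a_{\rm opt}\|_2$. Let $\mathcal V$ be the span of the atoms in $a_{\rm opt}$. If $\sigma=0$, apply Theorem A.

Otherwise, $b(s)\ne0$ for one of the functionals that Lemma 2.1 attaches to $\mathcal V$. After clearing denominators, $b(s)$ has norm at least one in modulus, so $\sigma\ge2^{-\mathrm{poly}}$. Also $\sigma\le\|s\|_2$. We can therefore guess a power of two $\rho\in[\sigma,2\sigma)$. Put
$$\eta=\frac1{4\,d!},\qquad Q=2^{d^4}(2/\eta)^{d^2},\qquad \Delta=\frac{Q\rho}{\eta}.$$

Approximate the $d^2$ numbers $\operatorname{Re}(\omega^{-h}s(t))/\Delta$ by rationals to within $\eta/(2Q)$. Apply the cited result with $\eta/2$. We obtain integers $1\le q\le Q$ and $n_{t,h}$ with
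$$\Big|\frac q\Delta\operatorname{Re}\big(\omega^{-h}s(t)\big)-n_{t,h}\Big|\le\eta\qquad(t,h\in\mathbb Z_d).\tag{9}$$
Since $q\sigma/\Delta\le\eta$, the same inequalities hold for $a_{\rm opt}$ with $2\eta$ in place of $\eta$.

Let $z(t)=\sum_hn_{t,h}\omega^h$. For each functional $b$ attached to $\mathcal V$,
$$b(z)=\sum_h\omega^h\sum_{t,l}b_{tl}\,n_{t,h-l}.$$
The inner sum is an integer. It differs from $(q/\Delta)\operatorname{Re}(\omega^{-h}b(a_{\rm opt}))=0$ by at most $2\eta\,d!<1$, so it vanishes. Hence $z\in\mathcal V$.

Set $a=2\Delta z/(qd)$. Theorem A finds a representation of $a$ with at most $m$ atoms. Because $\sum_h\operatorname{Re}(\omega^{-h}s(t))\,\omega^h=d\,s(t)/2$, inequality (9) gives $|a(t)-s(t)|\le2Q\rho$. Therefore
$$\|s-a\|_2\le4\sqrt d\,Q\,\sigma=2^{O(d^4)}\sigma .$$
Return the best approximant found over all guesses of $\rho$. ∎

## Appendix: Proof of Theorem 3.1

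The argument follows the method of [17], with the root-finding step of [19].

Bounded $p$ is handled by enumeration, and we may assume that $k+\theta p\le p$. Let $\beta=\theta/7$ and $\kappa=k+\lceil\beta p\rceil$. For large $p$, we have $\beta p\le\kappa\le p$. Each target $f$ has degree less than $\kappa$ and agrees with $r$ in at least $(1+5\beta)\kappa$ places.

*Interpolation.* Let $D$ and $M$ be integers, to be chosen in terms of $\beta$. Put $H_D=\sum_{j\le D}1/j$ and $W=(1+\beta)(D+1)/H_D$. For a nonnegative vector $c$ of length $D$, write $|c|=\sum c_j$ and $\operatorname{wt}(c)=\sum jc_j$.

We seek a nonzero polynomial $Q$ over $\mathbb F_p$ spanned by the monomials
$$X^aY_0^{b_0}Y_1^{b_1}\prod_{j=1}^DY_{j+1}^{c_j},$$
where
$$a<\beta M\kappa,\qquad b_0,b_1<\beta M,\qquad \operatorname{wt}(c)\le WM,\qquad |c|\le(1+2\beta)M .$$
There are at least $\beta^4M^3pN_0$ monomials, where $N_0$ counts the allowed vectors $c$.

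For each $\alpha\in\mathbb F_p$, require that $Q$ vanish modulo $T^M$ after the substitution
$$X=\alpha+T,\qquad Y_0=r(\alpha)-\sum_{j=1}^{D+1}(-T)^jY_j+T^{D+2}E,\tag{10}$$
where $E$ is a new variable.

In a monomial that survives modulo $T^M$, the exponents of $T$ and $Y_1$ are less than $M$, and the exponent of $E$ is at most $M/D$. The exponent vector of $Y_2,\dots,Y_{D+1}$ has weight at most $(W+1)M$, since each new factor $Y_{j+1}$ comes with $T^{j+1}$. Let $N_1$ count the vectors of at most that weight. Then there are at most $pM^2(M/D+1)N_1$ linear conditions.

The mean of $|c|$ on the real simplex $\{c\ge0:\operatorname{wt}(c)\le W\}$ is $WH_D/(D+1)=1+\beta$. By Markov's inequality, a fraction at least $\beta/2$ of its volume satisfies $|c|\le1+2\beta$. Comparing lattice points with volumes gives
$$\lim_{M\to\infty}\frac{N_1}{N_0}\le\frac2\beta\Big(1+\frac1W\Big)^D\le\frac2\beta\,(eD)^{1/(1+\beta)} .$$

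The ratio of conditions to unknowns is at most $\beta^{-4}(1/D+1/M)N_1/N_0$, which does not involve $p$. Choose $D$ so that $2\beta^{-5}(eD)^{1/(1+\beta)}<D$, and then choose $M$ large. The ratio is less than one, and linear algebra produces $Q\ne0$.

*A differential equation.* Let $f^{[j]}$ denote the $j$-th Hasse derivative, and put $Q[f]=Q(X,f,f^{[1]},\dots,f^{[D+1]})$. Taylor's formula reads
$$f(\alpha)=\sum_{j\ge0}(-T)^jf^{[j]}(\alpha+T).$$
If $f(\alpha)=r(\alpha)$, then (10) holds with $Y_j=f^{[j]}(\alpha+T)$ and a suitable polynomial $E(T)$. So $Q[f]$ vanishes to order $M$ at each point of agreement. Its degree is less than $(1+5\beta)M\kappa$, and hence $Q[f]=0$.

*Solving the equation.* Assume that $p>2M$. Set $Q_0=Q$, and obtain $Q_{i+1}$ by differentiating $Q_i$ with respect to the highest variable $Y_j$ that occurs in it. The total degree in the variables $Y_j$ is less than $2M<p$. Therefore the chain ends, within $2M$ steps, at a nonzero polynomial in $X$ alone.

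For each target $f$, there is thus an index $i$ with $Q_i[f]=0$ and $Q_{i+1}[f]\ne0$. The latter polynomial has degree less than $2Mp<p^2$, so it is nonzero at some $\alpha\in\mathbb F_{p^2}$.

Let $Y_j$ be the highest variable of $Q_i$, and write $f(\alpha+T)=\sum_nf_nT^n$. For $n\ge1$, the coefficient of $T^n$ in $Q_i[f](\alpha+T)$ is
$$\binom{n+j}{j}\,Q_{i+1}[f](\alpha)\,f_{n+j}+\big(\text{a polynomial in }f_0,\dots,f_{n+j-1}\big).$$
The multiplier of $f_{n+j}$ is determined by $\alpha,f_0,\dots,f_j$. It is nonzero whenever $n+j<\kappa\le p$. Guess $i$, $\alpha$ and $f_0,\dots,f_j$, for which there are at most $2Mp^{2D+6}$ choices. The remaining coefficients of $f$ then follow one at a time. ∎
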